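# The number of limits needed by penalty-type methods for multicriteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many nested limits are needed to solve, from evaluations of the data, a constrained problem with $m$ ranked criteria on a box of $\mathbb R^n$. Regard the constraint as level $0$ and the criteria as levels $1,\dots,m$. Assume Hölder error bounds, with unknown constants and exponents, at all of the levels $0,\dots,m-1$ except $r$ prescribed ones. For Lipschitz data, we give a penalty-type method that converges to a lexicographic optimum with $r+1$ nested limits. For $n\ge r+2$, we prove that no method, deterministic or randomized, can use fewer, even for convex $C^\infty$ data with exact derivatives of all orders.

In particular, for $n\ge3$ and without a constraint qualification, no iterative method based on such evaluations converges to a solution of every smooth convex program. The multicriteria external penalty method can accumulate at every point of an isolated set of minimizers of dimension $n-2$, which answers a question of Fukuda, Graña Drummond and Raupp in the negative. It also follows, for $n\ge3$, that no descent method based on such evaluations converges to a Pareto point for all smooth convex bicriteria problems and all starting points.

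**Keywords:** Constrained multiobjective optimization, external penalty method, lexicographic optimality, error bound, solvability complexity index.

**AMS subject classifications:** 90C29, 90C25, 90C60, 03E15.

## 1 Introduction

Penalization is one of the oldest ways of handling constraints in nonlinear programming [10, 19]. Fukuda, Graña Drummond and Raupp [12] carried it over to problems with several criteria. Their multicriteria external penalty method (*MEPM*) has the same guarantee as the scalar one: accumulation points are optimal, and no constraint qualification is required. They obtain convergence of the whole sequence when a scalar representation of the problem has a strict minimizer. They ask whether an isolated set of minimizers would be enough, and also when the whole Pareto frontier can be recovered.

Similar gaps occur elsewhere. In convex bilevel optimization one can approach the solution set under very weak hypotheses [7, 18], but convergence to a point is proved under additional conditions [1, 7]. With three or more levels, such conditions are used even to approach the solution set [7, 17]. Multiobjective descent methods [6, 11, 13] do converge on convex problems, but in general only to weak Pareto points. To our knowledge, it was not known whether better methods could close these gaps. The available negative results concern particular methods [5], or the accuracy attainable in finite time [2, 20].

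We show that, in dimension at least three, no method based on evaluations of the data can close them, and we measure the obstruction exactly. Consider a constraint followed by $m$ ranked criteria, and suppose that $r$ of the levels before the last one are not assumed to satisfy a Hölder error bound. If $n\ge r+2$, then convergence to a solution takes exactly $r+1$ nested limits. The count is the same for nonconvex Lipschitz problems and for convex $C^\infty$ ones. An ordinary iterative method has a single limit, so the case $r=1$ is already beyond its reach. We also determine the number of limits needed for the optimal value.

The lower bound rests on two constructions. The first shows that lexicographic minimization over convex sets climbs the Borel hierarchy by one class for each coordinate. The second describes these sets by smooth convex penalty functions whose evaluations reveal only finitely many bits of information. The upper bound merges consecutive levels into a single limit, using weights that do not depend on the problem.

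Section 2 presents the problem and the methods under consideration, and Section 3 contains the two constructions. In Section 4 we define a penalty-type method with nested limits. Section 5 proves the matching bounds, settles the question on isolated sets, and compares the results with earlier work. Consequences for Pareto optimality are drawn in Section 6, and Section 7 lists some remaining questions.

## 2 The problem and the admissible methods

Let $B:=[-3,3]^n$; any other box reduces to this one by an affine change of variables. For continuous $f\colon\mathbb R^n\to\mathbb R^m$ and $P\colon\mathbb R^n\to\mathbb R_+$, we study

$$
\text{minimize } f(x)\quad\text{subject to } x\in D:=\{x\in B: P(x)=0\}, \tag{1}
$$

where $D\neq\emptyset$. A feasible point is *weak Pareto optimal* if no feasible point is strictly better in every criterion. It is *Pareto optimal* if no feasible point is at least as good in every criterion and strictly better in one. The *Pareto frontier* is the image under $f$ of the set of Pareto optimal points.

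To rank the criteria, put $g_0:=P$, $g_j:=f_j$ for $j\geq 1$, $S_{-1}:=B$, and

$$
v_j:=\min_{S_{j-1}}g_j,\qquad S_j:=\operatorname*{argmin}_{S_{j-1}}g_j,\qquad j=0,\dots,m .
$$

Thus $S_0=D$. The points of $S_m$ are the lexicographic optima, which we simply call *solutions*. They are Pareto optimal. The case $m=1$ is an ordinary constrained program.

**Definition 2.1.** *Level $j$ is* qualified *if there are $c>0$ and $q\ge1$ such that*

$$
g_j(x)-v_j\ge c\operatorname{dist}(x,S_j)^q\quad\text{for all }x\in S_{j-1}.
$$

*For $J\subseteq\{0,\dots,m-1\}$, let $\mathcal L(J)$ be the class of problems whose data are Lipschitz on $B$ and whose levels in $\{0,\dots,m-1\}\setminus J$ are qualified. Let $\mathcal S(J)$ be the subclass in which every $g_j$ is convex and $C^\infty$ on $\mathbb R^n$.*

No error bound is assumed at level $m$. The numbers $c$ and $q$ and the Lipschitz constants depend on the problem and are not given to the method.

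The next definition is a form of the towers of algorithms of [3, 9].

**Definition 2.2.** *A* finite procedure *queries points of $\mathbb R^n$ one at a time. At each point it receives the values of $g_0,\dots,g_m$ and, for $C^\infty$ data, all their derivatives. On every problem of the class considered, it stops after finitely many queries and returns a vector. The next query, the decision to stop and the output are arbitrary functions of the answers received.*

*A* method of height *$h\ge1$ is a family of finite procedures, with outputs $x(k_1,\dots,k_h)$, for which all the limits in*

$$
\lim_{k_h\to\infty}\cdots\lim_{k_1\to\infty}x(k_1,\dots,k_h)
$$

*exist on every problem of the class. It* computes a solution *if the result always lies in $S_m$, and it* computes *a number attached to the problem if the result always equals that number.*

In a *randomized* method, the rules are measurable functions of the answers and of a random seed. On each problem, the procedures must stop almost surely, the limits must exist in probability, and the result must be correct with probability at least $2/3$.

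Height one covers every convergent iterative scheme with finitely many evaluations per iteration. Memory, adaptive parameters, averaging and exact comparisons of real numbers are all allowed. An exact projection onto $D$ is not provided.

### 2.1 Examples of qualified levels

**Example 2.3.** A level with constant $g_j$ is qualified. So is a level where $g_j$ is affine and $S_{j-1}$ is a polytope, by Hoffman's bound [14].

**Example 2.4.** Let $P=\sum_i\max\{0,h_i\}^\beta$, with $\beta\ge1$ and finitely many convex $h_i$, all negative at some point of $B$. Moving from $x\in B$ towards that point gives $\operatorname{dist}(x,D)\le C\max_i\max\{0,h_i(x)\}$. So Slater's condition makes level $0$ qualified.

**Example 2.5.** Suppose that the data are continuous and subanalytic. This includes analytic criteria and penalties built as above from analytic functions. Then every $S_j$ is compact and subanalytic. By the Łojasiewicz inequality [4, Theorem 6.4], applied to $g_j-v_j$ and $\operatorname{dist}(\cdot,S_j)$ on $S_{j-1}$, all levels are qualified.

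## 3 Hard feasible sets and penalty functions

In this section we build the problems used in the lower bounds. We first construct the feasible sets and then their penalty functions.

### 3.1 Families of convex sets

Let $\Omega:=\{0,1\}^{\mathbb N}$ with the product topology. The $\Pi_1$ sets are the closed sets, the $\Sigma_{r+1}$ sets are the countable unions of $\Pi_r$ sets, and the $\Pi_{r+1}$ sets are the complements of $\Sigma_{r+1}$ sets. For $r\ge1$ we use three classical facts [15, Theorems 22.3, 22.16 and 24.3].

- **(F1)** Some $\Pi_{r+1}$ subset of $\Omega\times\Omega$ has every $\Pi_{r+1}$ subset of $\Omega$ among its sections.
- **(F2)** Any two $\Sigma_{r+1}$ sets $U_0',U_1'$ contain disjoint $\Sigma_{r+1}$ sets $U_0\subseteq U_0'$ and $U_1\subseteq U_1'$ with $U_0\cup U_1=U_0'\cup U_1'$.
- **(F3)** If $u\colon\Omega\to\mathbb R$ is obtained from continuous functions by at most $r$ iterated pointwise limits, then the preimages of closed sets under $u$ are $\Pi_{r+1}$.

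The following consequence is also classical.

**Lemma 3.1.** *For each $r\ge1$ there are disjoint $\Sigma_{r+1}$ sets $U_0,U_1\subseteq\Omega$ such that every $\Pi_{r+1}$ set containing $U_0$ meets every $\Pi_{r+1}$ set containing $U_1$.*

*Proof.* Since $\Omega$ is homeomorphic to $\Omega^2$, (F1) gives $\Pi_{r+1}$ sets $E^0,E^1\subseteq\Omega^2$ whose sections $(E^0_\omega,E^1_\omega)$ run through all pairs of $\Pi_{r+1}$ sets. Apply (F2) to $U_i':=\{\omega:\omega\notin E^i_\omega\}$.

Suppose that $U_i\subseteq E^i_\omega$ for $i=0,1$. Then $\omega\notin U_i$, since otherwise $\omega$ would belong to both $E^i_\omega$ and $U_i'$. Hence $\omega\notin U_0'\cup U_1'$, which means that $\omega\in E^0_\omega\cap E^1_\omega$. $\square$

**Definition 3.2.** *A* family in dimension $p$ *assigns to each $\omega\in\Omega$ a nonempty compact convex set $K_\omega\subseteq[0,1]^p$, in such a way that $\{(\omega,y):y\in K_\omega\}$ is closed.*

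Let $\ell(K)$ be the lexicographically smallest point of a compact set $K$. By compactness, the three operations below turn families into families.

1. *Convex hull.* The point $\ell(\operatorname{conv}(K\cup K'))$ is the smaller of $\ell(K)$ and $\ell(K')$, because the lexicographic order is compatible with sums and positive multiples.
2. *Finite or countable averages.* For positive $\alpha_i$ adding up to one, $\ell(\sum_i\alpha_iK^i)=\sum_i\alpha_i\ell(K^i)$. Indeed, $\sum_i\alpha_iy^i$ minimizes a coordinate on the sum exactly when each $y^i$ minimizes it on $K^i$. We apply this to the coordinates in turn.
3. *Replacing the last coordinate by one.* For $\pi(y):=(y_1,\dots,y_{p-1},1)$, we have $\ell(\pi K)=\pi\ell(K)$.

**Lemma 3.3.** *For every $r\ge1$ and every $\Sigma_{r+1}$ set $U\subseteq\Omega$, there is a family in dimension $r$ such that $\ell_r(K_\omega)<1$ if and only if $\omega\in U$.*

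*Proof.* Consider the following assertion.

$(A_r)$: for every $\Pi_r$ set $A$, some family in dimension $r$ has $\ell_r=0$ on $A$ and $\ell_r=1$ outside $A$.

It implies the lemma for $r$. Indeed, write $U=\bigcup_{i\ge1}A_i$ with $\Pi_r$ sets $A_i$, take the corresponding families $K^i$, and form $\sum_i2^{-i}K^i$.

Assertion $(A_1)$ holds with $K_\omega=[0,1]$ on $A$ and $K_\omega=\{1\}$ elsewhere.

Finally, assume the lemma for $r$ and let $A$ be $\Pi_{r+1}$. Take the family $K$ given by the lemma for $\Omega\setminus A$, and form

$$
\operatorname{conv}\big((\pi K_\omega\times\{0\})\cup(K_\omega\times\{1\})\big).
$$

Its smallest point is the smaller of $(\pi\ell(K_\omega),0)$ and $(\ell(K_\omega),1)$. The last coordinate of that point is $0$ if $\ell_r(K_\omega)=1$, and $1$ otherwise. This proves $(A_{r+1})$ and completes the induction. $\square$

**Proposition 3.4.** *Let $r\ge1$, and let $U_0,U_1$ be as in Lemma 3.1. There is a family $K$ in dimension $r+1$ with the following properties.*

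1. *If $\omega\in U_i$, then minimizing $y_1,\dots,y_r$ successively over $K_\omega$ leaves only points with $y_{r+1}=i$.*
2. *For every $\omega$, minimizing $y_1,\dots,y_{r-1}$ successively over $K_\omega$ leaves a polytope. For $r=1$, this means that $K_\omega$ is a polytope.*

*Proof.* Let $K^0,K^1$ be the families given by Lemma 3.3 for $U_0,U_1$. Omitting $\omega$, put

$$
M^0:=\tfrac12(K^0+\pi K^1),\qquad M^1:=\tfrac12(\pi K^0+K^1),
$$

$$
K:=\operatorname{conv}\big((M^0\times\{0\})\cup(M^1\times\{1\})\big).
$$

The points $\ell(M^0)$ and $\ell(M^1)$ have the same first $r-1$ coordinates, and $\ell_r(M^i)=(1+\ell_r(K^i))/2$. Since $U_0\cap U_1=\emptyset$, on $U_i$ we have $\ell_r(M^i)<1=\ell_r(M^{1-i})$. So every convex combination that gives positive weight to $M^{1-i}$ is lexicographically larger than $\ell(M^i)$ in its first $r$ coordinates. This proves item 1.

Minimizing the first $r-1$ coordinates over $M^i\subseteq\mathbb R^r$ leaves a segment, possibly degenerate. The set in item 2 is therefore the convex hull of two segments. $\square$

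### 3.2 Penalty functions that reveal little

Fix a $C^\infty$ function $\psi\colon\mathbb R\to\mathbb R_+$ that vanishes on $(-\infty,0]$, with $\psi''$ positive on $(0,1)$, zero elsewhere, and of integral one. Thus $\psi$ is convex, it is positive on $(0,\infty)$, and $0\le\psi'\le1$.

Fix also a sequence of affine functions $q_j$ on $\mathbb R^n$ whose coefficients tend to zero. We require that a positive multiple of each affine function with rational coefficients occurs at infinitely many indices. For $\sigma\in\Omega$, define

$$
P_0^\sigma(x):=\sum_{i=1}^n\big(\psi(x_i-2)+\psi(-x_i-2)\big),\qquad
P_j^\sigma:=P_{j-1}^\sigma+\sigma_jc_j\,\psi(q_j-P_{j-1}^\sigma). \tag{2}
$$

At step $j$ there are only finitely many possible increments, and by induction their derivatives of each positive order are bounded. We choose $c_j\in(0,1]$, independently of $\sigma$, so that these increments are at most $2^{-j}$ on $B$ and their derivatives of orders $1,\dots,j$ are bounded by $2^{-j}$ on $\mathbb R^n$. Let $P^\sigma:=\lim_jP_j^\sigma$, and let $\mathcal P$ be the countable set of all the functions $P_j^\sigma$.

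**Lemma 3.5.** *The functions $P^\sigma$ have the following properties.*

1. *They are nonnegative, convex and $C^\infty$. Their derivatives of each positive order are bounded uniformly in $\sigma$, and $\sigma\mapsto P^\sigma$ is continuous for the uniform norm on $B$.*
2. *$P^\sigma(x)=0$ if and only if $x\in[-2,2]^n$ and $q_j(x)\le0$ whenever $\sigma_j=1$. At such a point, all derivatives of $P^\sigma$ and of $P_0^\sigma$ vanish.*
3. *If $P^\sigma(x)>0$, there are an index $j$ and a neighborhood of $x$ on which $P^\tau=P_j^\sigma$ for every $\tau$ that agrees with $\sigma$ in the first $j$ places.*

*Proof.* 1. The map $(a,b)\mapsto a+c_j\psi(b-a)$ is convex and nondecreasing in $a$, so (2) preserves convexity. The other assertions follow from the choice of $c_j$.

2. All terms in (2) are nonnegative, which gives the description of the zero set. At a zero, every occurrence of $\psi$ has a nonpositive argument, and all derivatives of $\psi$ vanish there.

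3. Some $P_i^\sigma$ is bounded below by a number $\eta>0$ on a bounded neighborhood of $x$. Choose $j\ge i$ such that $q_l<\eta$ on that neighborhood for all $l>j$. Then all increments after the $j$th vanish there, whatever the remaining bits are. $\square$

We now place the feasible set in a hyperplane that the method cannot hit. This step is in the spirit of the resisting oracles of [16]. Given a family $K$ in dimension $p\le n-1$ and $\theta\in[0,1]$, put

$$
D_\omega:=\big\{(y,\theta y_1,0,\dots,0)\in\mathbb R^n:\ y\in\operatorname{conv}\big(\{0\}\cup(K_\omega-2e_1)\big)\big\}, \tag{3}
$$

where $e_1$ is the first unit vector. These sets lie in $[-2,2]^n$ and have closed graph. The origin is the only point of $D_\omega$ with $x_1=0$. The minimizers of $x_1$ over $D_\omega$ correspond exactly to the minimizers of $y_1$ over $K_\omega$.

**Proposition 3.6.** *For each $\theta$ there is a continuous map $\omega\mapsto\sigma(\omega)$ such that $P_\omega:=P^{\sigma(\omega)}$ has zero set $D_\omega$.*

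*Moreover, consider countably many finite procedures, possibly randomized, applied to problems in which one of the data is $P_\omega$ and the others are fixed. Then $\theta$ can be chosen so that, for each procedure and each $\omega$, almost surely the output is constant on a neighborhood of $\omega$. This neighborhood may depend on the seed.*

*Proof.* Set $\sigma_j(\omega)=1$ if $q_j\le0$ on $D_{\omega'}$ for all $\omega'$ that agree with $\omega$ in the first $j$ places, and $\sigma_j(\omega)=0$ otherwise. This map is continuous, and $P_\omega=0$ on $D_\omega$.

If $x\notin D_\omega$, some rational affine function $q$ is positive at $x$ and negative on $D_\omega$. Since the graph is compact, $q$ is negative on $D_{\omega'}$ for all $\omega'$ near $\omega$. So $\sigma_j(\omega)=1$ for some $j$ such that $q_j$ is a positive multiple of $q$. Hence $P_\omega(x)>0$, and the first assertion holds.

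By items 2 and 3 of Lemma 3.5, the value and derivatives of any $P^\sigma$ at any point agree with those of some member of $\mathcal P$ at that point. Take one of the procedures and a finite, possibly empty, list $R_1,\dots,R_i\in\mathcal P$. Answer its $l$th query with $R_l$, for $l=1,\dots,i$, and record the next query $\xi$ when there is one. In this way we obtain countably many random points $\xi$, defined without reference to $\theta$ or $\omega$. Every query made in an actual run is one of them.

For a given $\xi$, the events $\{\xi_1\ne0,\ \xi_{p+1}=\theta\xi_1\}$ are disjoint for different values of $\theta$. So only countably many of them have positive probability, and we can fix a $\theta$ for which this event is null for every $\xi$.

Now fix a procedure and $\omega$. Almost surely, its run is finite and each query is either the origin or a point outside $D_\omega$. At the origin, the value and all derivatives of $P_{\omega'}$ vanish for every $\omega'$. At the other queries, item 3 of Lemma 3.5 shows that the answers are the same for all $\omega'$ near $\omega$. The whole run is therefore the same on a neighborhood of $\omega$. $\square$

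## 4 An external penalty-type method with nested limits

We now define the *nested penalty method (NPM)* for the class $\mathcal L(J)$. For $k\ge3$ and $0\le a\le b\le m$, let

$$
w_{i,k}:=\exp\big((\ln k)^{i+1}\big),\qquad F_k^{a,b}:=\sum_{j=a}^bw_{b-j,k}\,g_j .
$$

Note that $w_{0,k}=k$, and that $w_{i+1,k}/w_{i,k}^N\to\infty$ for every $N$. Write $\mu_j(\varphi):=\min_{S_j}\varphi$, and put

$$
\Delta_k^{a,b}(\varphi):=\mu_{a-1}\big(\varphi+F_k^{a,b}\big)-\mu_{a-1}\big(F_k^{a,b}\big). \tag{4}
$$

When $a=0$, we modify (4) by taking both minima over a finite grid in $B$ that comes within distance $w_{b,k}^{-4}$ of every point of $B$.

Cut the list $0,\dots,m$ after each element of $J$. This gives $|J|+1$ *blocks* of consecutive levels. In each block, all levels except possibly the last are qualified. Let $[a,m]$ be the last block, and let $\chi(t):=\min\{1,\max\{0,t\}\}$. For each closed dyadic subcube $Q$ of $B$, define

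$$
\beta_k(Q):=\chi\Big(k\,\Delta_k^{a,m}\big(\operatorname{dist}(\cdot,Q)\big)-1\Big).
$$

If $Q$ has generation $k$, let $z_k(Q)$ be its center. If it has an earlier generation, list its children $Q_1,\dots,Q_M$, where $M=2^n$, in a fixed order, and put

$$
z_k(Q):=\sum_{i<M}\big(1-\beta_k(Q_i)\big)\Big(\prod_{l<i}\beta_k(Q_l)\Big)z_k(Q_i)+\Big(\prod_{l<M}\beta_k(Q_l)\Big)z_k(Q_M).
$$

This is a convex combination, so $z_k(Q)\in Q$. The outer iterate of NPM is $x^k:=z_k(B)$.

Some comments are in order.

1. The minima in (4) are obtained as limits of the same expression for the preceding block. So each block contributes one limit.
2. The rule for $z_k$ is a continuous version of the familiar choice of the leftmost infinite branch of a tree. Its continuity allows the inner limits to pass through it.
3. Only function values are used. The grids make NPM a theoretical device; a simpler iteration for convex problems with $J=\emptyset$ is given in Proposition 5.4.

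**Lemma 4.1.** *Assume that the data are Lipschitz on $B$ and that levels $a,\dots,b-1$ are qualified. Let $G_k:=\sum_{j=a}^bw_{b-j,k}(g_j-v_j)$, which vanishes on $S_b$.*

1. *For all large $k$, we have $G_k\ge-k^{-2}$ on $S_{a-1}$.*
2. *If $x^k\in S_{a-1}$ and $\sup_kG_k(x^k)<\infty$, then $\operatorname{dist}(x^k,S_b)\to0$.*

*Proof.* Let $L$ be a common Lipschitz constant. Write $t_j:=w_{b-j,k}$ and $H_j:=\sum_{i=a}^jt_i(g_i-v_i)$. We claim that, for $a-1\le j\le b-1$, every $N\ge1$ and all large $k$,

$$
H_j\ge W\operatorname{dist}(\cdot,S_j)-1/W\quad\text{on }S_{a-1},\qquad\text{where }W:=t_{j+1}^N. \tag{5}
$$

For $j=a-1$, the sum is empty and the distance is zero.

Let $a\le j\le b$, and assume (5) for $j-1$. Given $x\in S_{a-1}$, let $x'$ be a nearest point of $S_{j-1}$, and put $d:=\|x-x'\|$. Taking $N=2$, and $k$ so large that $t_j\ge L+1$, we get

$$
H_j(x)\ge t_j^2d-t_j^{-2}+t_j\big(g_j(x')-v_j-Ld\big)\ge t_j\big[d+g_j(x')-v_j\big]-t_j^{-2}. \tag{6}
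$$

Suppose that $j<b$, and put $s:=\operatorname{dist}(x',S_j)$, so that $g_j(x')-v_j\ge cs^q$. Fix $N$ and let $W=t_{j+1}^N$. For large $k$,

$$
t_j\ge W,\qquad t_j^{-2}\le\frac1{2W},\qquad ct_j(2W^2)^{1-q}\ge W .
$$

Then $ct_js^q\ge Ws-1/(2W)$. Indeed, the right-hand side is nonpositive if $s\le1/(2W^2)$, and otherwise the third inequality applies. Since $\operatorname{dist}(x,S_j)\le d+s$, (6) yields (5) for $j$. This proves the claim.

We may therefore use (6) with $j=b$, where $t_b=k$ and $H_b=G_k$. Both $d$ and $g_b(x')-v_b$ are nonnegative, which gives item 1. In the situation of item 2 both tend to zero, so every accumulation point of $\{x^k\}$ lies in $S_b$. The conclusion follows by compactness. $\square$

**Lemma 4.2.** *Under the same hypotheses, every Lipschitz function $\varphi$ on $B$ satisfies $\Delta_k^{a,b}(\varphi)\to\mu_b(\varphi)$. Moreover, $\Delta_k^{a,b}(\varphi)\le\mu_b(\varphi)+2k^{-2}$ for all large $k$.*

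*Proof.* We may replace $F_k^{a,b}$ by $G_k$ in (4), since they differ by a constant. For large $k$,

$$
-k^{-2}\le\mu_{a-1}(G_k)\le0,\qquad\mu_{a-1}(\varphi+G_k)\le\mu_b(\varphi).
$$

If $x^k$ minimizes $\varphi+G_k$ over $S_{a-1}$, then $G_k(x^k)$ is bounded above. By Lemma 4.1,

$$
\liminf_k\mu_{a-1}(\varphi+G_k)\ge\liminf_k\varphi(x^k)\ge\mu_b(\varphi).
$$

This proves the lemma for exact minima, with $k^{-2}$ in place of $2k^{-2}$.

When $a=0$, the minimized functions have Lipschitz constants $O(w_{b,k})$. The grid thus raises each minimum by $O(w_{b,k}^{-3})$, which is eventually at most $k^{-2}$. $\square$

## 5 Convergence analysis

We first show that NPM converges, and then that no method can use fewer limits.

**Theorem 5.1.** *On $\mathcal L(J)$, NPM is a method of height $|J|+1$ that computes a solution. Each of $v_1,\dots,v_m$ can be computed with height $|J\setminus\{m-1\}|+1$.*

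*Proof.* If $Q$ meets $S_m$, then $\mu_m(\operatorname{dist}(\cdot,Q))=0$, and Lemma 4.2 gives $\beta_k(Q)=0$ for large $k$. Otherwise this minimum is positive, and $\beta_k(Q)=1$ for large $k$.

Let $Q^0:=B$, and let $Q^{d+1}$ be the first child of $Q^d$ that meets $S_m$. For fixed $d$ and large $k$, we have $x^k=z_k(Q^d)\in Q^d$. Hence $\{x^k\}$ converges to the single point of $\bigcap_dQ^d$, which belongs to the closed set $S_m$.

It remains to count the limits. Let us say that the output of a finite procedure has height $0$. A continuous function of finitely many quantities of height $h$ again has height $h$, since their procedures can be run with the same indices.

Let $\varphi$ be a given Lipschitz function plus a given linear combination of the data. Suppose that level $b$ lies in the $i$th block, and that this block starts at level $a$. By induction on $i$, using (4) and Lemma 4.2, each $\Delta_k^{a,b}(\varphi)$ has height $i-1$ and $\mu_b(\varphi)$ has height $i$.

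Thus each $x^k$ has height $|J|$, and their limit has height $|J|+1$. Finally, $v_j=\mu_{j-1}(g_j)$, and level $j-1$ lies in one of the first $|J\setminus\{m-1\}|+1$ blocks. Unused indices can be added when fewer limits are needed. $\square$

**Theorem 5.2.** *Let $n\ge|J|+2$, and consider deterministic or randomized methods on $\mathcal S(J)$.*

1. *Every method that computes a solution has height at least $|J|+1$.*
2. *Every method that computes $v_m$ has height at least $|J\setminus\{m-1\}|+1$.*

*For $m=1$ and $J=\{0\}$, item 1 already holds on the problems*

$$
\text{minimize }x_1\quad\text{subject to }P^\sigma(x)=0,\qquad\text{where }P^\sigma(0)=0. \tag{7}
$$

*Proof.* 1. Write $J=\{j_1<\dots<j_r\}$. We may assume that $r\ge1$. Take the family of Proposition 3.4 and the functions $P_\omega$ of Proposition 3.6, which is possible since $r+1\le n-1$.

Put $g_{j_1}:=P_\omega$. Assign the coordinate functions $x_1,\dots,x_r$, in this order, to the levels $j_2,\dots,j_r,m$, and let all the other $g_j$ be zero. These problems belong to $\mathcal S(J)$. By (3) and Proposition 3.4, their solutions satisfy $x_{r+1}=i$ whenever $\omega\in U_i$.

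Suppose that a method of height $h\le r$ computes a solution, and choose $\theta$ for its procedures by Proposition 3.6. By bounded convergence, the functions

$$
\omega\mapsto\mathbb E\,\chi\big(x_{r+1}(k_1,\dots,k_h)\big)
$$

are continuous. Since $\chi$ is bounded and continuous, their iterated limit $u$ exists. Correctness gives $u\le1/3$ on $U_0$ and $u\ge2/3$ on $U_1$. By (F3), the disjoint sets $\{u\le1/3\}$ and $\{u\ge2/3\}$ are $\Pi_{r+1}$. This contradicts Lemma 3.1. For $m=1$ and $J=\{0\}$, the problems just used have the form (7).

2. Now write $J\setminus\{m-1\}=\{j_1<\dots<j_r\}$, again with $r\ge1$, and take the corresponding family. Put $g_{j_1}:=P_\omega$, assign $x_1,\dots,x_{r+1}$ to the levels $j_2,\dots,j_r,m-1,m$, and let the other $g_j$ be zero.

By item 2 of Proposition 3.4 and (3), the set $S_{m-2}$ is a polytope. So level $m-1$ is qualified, and the problems belong to $\mathcal S(J)$. Moreover, $v_m=i$ on $U_i$. The preceding argument applies, with the computed value in place of $x_{r+1}$. $\square$

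Together, the two theorems give our main result.

**Corollary 5.3.** *Let $n\ge|J|+2$. On both $\mathcal L(J)$ and $\mathcal S(J)$, with or without randomization, the least height needed to compute a solution is $|J|+1$. The least height needed to compute $v_m$ is $|J\setminus\{m-1\}|+1$.*

In particular, with no qualification and $n\ge m+2$, a solution takes exactly $m+1$ limits and the value takes exactly $m$. For Lipschitz subanalytic data, one limit is enough for any $m$, by Example 2.5. When the data are convex and $J=\emptyset$, that limit can be realized by a plain proximal penalty iteration.

**Proposition 5.4.** *For a problem in $\mathcal L(\emptyset)$ with convex data, and any $x^2\in B$, the sequence*

$$
x^k:=\operatorname*{argmin}_{x\in B}\Big\{F_k^{0,m}(x)+\tfrac12\|x-x^{k-1}\|^2\Big\},\qquad k\ge3,
$$

*converges to a solution.*

*Proof.* We use the standard quasi-Fejér argument. For $z\in S_m$, strong convexity of the subproblem gives

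$$
2G_k(x^k)+\|x^k-z\|^2\le\|x^{k-1}-z\|^2 .
$$

So $G_k(x^k)$ is bounded above, and all accumulation points lie in $S_m$ by Lemma 4.1. The same lemma gives $\|x^k-z\|^2\le\|x^{k-1}-z\|^2+2k^{-2}$ for large $k$. Hence $\|x^k-z\|$ converges, and it suffices to take for $z$ an accumulation point. $\square$

### 5.1 Isolated sets of minimizers

Let $e:=(1,\dots,1)^\top\in\mathbb R^m$. The local version of MEPM [12, Section 5.1], with the compact set $B$ and the vector penalty $Pe$, takes

$$
x^k\in\operatorname*{argmin}_{x\in B}\Phi\big(f(x)+\rho_kP(x)e\big). \tag{8}
$$

Here $0<\rho_k\to\infty$, and the auxiliary function $\Phi$ is continuous and increases strictly when all its arguments do.

Section 7 of [12] asks whether (8) converges when the minimizers of $\Phi\circ f$ form an isolated set. We understand isolation among feasible points, as in [10]. The solution set of a convex problem such as (7) is then isolated. The next theorem shows that the iterates can spread over all of it.

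**Theorem 5.5.** *Let $n\ge3$, and fix one of the following schemes.*

1. *A sequence of deterministic finite procedures whose outputs satisfy $\operatorname{dist}(x^k,S_1)\to0$ on every problem (7).*
2. *The exact iteration (8), with any $m$, $\Phi$ and $\{\rho_k\}$, applied to $f(x)=x_1e$ and the penalty function in (7).*

*Then there is a problem (7) whose solution set $S_1$ is a cube of dimension $n-2$, every point of which is an accumulation point of $\{x^k\}$. In case 2, this holds for every choice of minimizers in (8).*

*Proof.* Let $T:=[0,1]^{n-2}$, and let $\{t^j\}_{j\ge1}$ be dense in $T$. Define

$$
\eta_j(\omega,t):=\sum_{i<j}\omega_i2^{-i}+2^{-j}\|t-t^j\|_\infty,\qquad
\eta_\omega(t):=\sup_j\omega_j\eta_j(\omega,t).
$$

The function $\eta_\omega(t)$ takes values in $[0,1]$, is convex in $t$, and is lower semicontinuous in $(\omega,t)$. So

$$
K_\omega:=\{(y_1,t)\in[0,1]\times T:\ y_1\ge\eta_\omega(t)\}
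$$

is a family in dimension $n-1$.

If $\omega_j=1$ and $l>j$, then $\eta_l(\omega,\cdot)\ge\eta_j(\omega,\cdot)$. Consequently, if the last one of $\omega$ is in position $j$, then $t^j$ is the only minimizer of $\eta_\omega$. If $\omega$ has infinitely many ones, then $\eta_\omega$ is constant.

Apply Proposition 3.6, taking any $\theta$ in case 2. Let $X_k(\omega)$ be the set of possible $k$th iterates for the penalty $P_\omega$. We need two facts:

- the set $\{\omega:X_k(\omega)\subseteq O\}$ is open whenever $O\subseteq\mathbb R^n$ is open;
- $\sup_{x\in X_k(\omega)}\operatorname{dist}(x,S_1)\to0$ for each $\omega$.

In case 1, they follow from Proposition 3.6 and the hypothesis. In case 2, we have $X_k(\omega)=\operatorname{argmin}_B(x_1+\rho_kP_\omega)$. The first fact then follows from the compactness of $B$ and the continuity of $\omega\mapsto P_\omega$. The second follows from the inequality $x_1+\rho_kP_\omega(x)\le v_1$ on $X_k(\omega)$.

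Take a rational open ball $O\subseteq\mathbb R^{n-2}$ that meets $T$, and $N\in\mathbb N$. Let $A(O,N)$ be the set of those $\omega$ for which, for some $k\ge N$, every $x\in X_k(\omega)$ satisfies $(x_2,\dots,x_{n-1})\in O$. This set is open by the first fact.

It is also dense. Any finite word can be extended to a sequence whose last one is in a position $j$ with $t^j\in O$, and this sequence belongs to $A(O,N)$ by the second fact.

By Baire's theorem, some $\omega$ with infinitely many ones lies in all the sets $A(O,N)$. Its solution set is a cube parametrized by $(x_2,\dots,x_{n-1})\in T$. The iterates approach this cube, and those coordinates enter each ball $O$ infinitely often. The assertion follows. $\square$

### 5.2 Comparison with earlier results

The classical convergence theorems [10, 12, 19] say that accumulation points are solutions. Theorem 5.5 shows that, without further hypotheses, a deterministic method cannot even confine them to a proper subset of the solution set.

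Cabot [7] and Attouch, Czarnecki and Peypouquet [1] prove convergence of proximal penalty schemes under conditions that link the parameters to the growth of the data. Several levels are treated in [7, 17]. Proposition 5.4 belongs to this line of work, with weights that serve all Hölder exponents at once. Theorem 5.2 shows that some assumption is unavoidable at each level before the last, whatever iterative scheme is used.

Bolte and Pauwels [5] construct smooth convex counterexamples to the convergence of several specific algorithms and paths. Zhang, Chen, Xu and Zhang [20] give finite-time impossibility results for zero-respecting first-order methods on simple bilevel problems. Bastounis, Hansen and Vlačić [2] show that solutions of basic convex problems cannot in general be computed to a prescribed accuracy from inexact input. These results leave open the existence of some method that converges without error control, which Theorem 5.2 excludes for the classes considered here when $J\ne\emptyset$.

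The least height in Corollary 5.3 is the solvability complexity index of [3]. The Baire hierarchy was used to bound this index from below, for spectral problems, by Colbrook [8]. The ingredients specific to the present lower bound are Propositions 3.4 and 3.6.

## 6 Other consequences for Pareto optimality

The obstruction does not depend on ranking the criteria. It affects three basic tasks of multiobjective optimization.

**Corollary 6.1.** *Let $n\ge3$, and consider convex $C^\infty$ data. No sequence of finite procedures, deterministic or randomized, performs any of the following tasks.*

1. *For a given $m\ge1$, converge to a weak Pareto point of every problem (1).*
2. *For $m=2$, produce nonempty finite sets that converge in the Hausdorff distance to the Pareto frontier of every problem (1).*
3. *For every $f\colon\mathbb R^n\to\mathbb R^2$ with $\{x:f(x)\le f(0)\}$ compact, converge to an unconstrained Pareto point $x^*$ with $f(x^*)\le f(0)$.*

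*Proof.* 1. Take $f(x)=x_1e$ and $P=P^\sigma$ as in (7). The weak Pareto points are exactly the solutions of (7), so Theorem 5.2 applies.

2. The vector $(v_1,v_2)$ belongs to the frontier. Every feasible value has first coordinate at least $v_1$, so no point of the frontier has second coordinate larger than $v_2$. The largest second coordinate in the $k$th finite set would thus converge to $v_2$. This contradicts item 2 of Theorem 5.2 with $J=\{0\}$.

3. Take $f=(P^\sigma,x_1)$ with $P^\sigma(0)=0$. The level set is contained in $[-2,2]^n$. A Pareto point $x^*$ with $f(x^*)\le f(0)$ satisfies $P^\sigma(x^*)=0$ and minimizes $x_1$ on the zero set of $P^\sigma$. So it solves (7), and Theorem 5.2 applies again. $\square$

If level $0$ is qualified, the first task becomes possible, even for nonconvex Lipschitz data. Indeed, NPM applied to the single criterion $f_1+\dots+f_m$ has height one and converges to a Pareto point.

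Item 3 applies to any method that never increases a criterion. For such methods, the weak Pareto conclusion in convergence theorems like that of [13] cannot be strengthened to Pareto optimality by changing the directions or the stepsizes, or by using higher derivatives. The starting point in our examples is itself weak Pareto optimal. What fails is the final improvement from a weak Pareto point to a Pareto point that dominates it.

## 7 Final remarks

For $n\ge|J|+2$, each error bound missing before the last level costs exactly one limit in the computation of a solution. Convexity, smoothness and randomization do not lower this count.

We have not shown that the condition $n\ge|J|+2$ is sharp. It would be interesting to find the least height for convex problems in fixed dimension with many criteria, and to decide whether Corollary 6.1 holds in the plane. Another question is whether, in Proposition 5.4, each subproblem can be replaced by a single projected gradient step, with a schedule that still works for all unknown exponents.
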